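\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{{\bf R}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\E}{{\bf E}}
\newcommand{\e}{\epsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\finpf}{\hfill$\Box$\par\bigskip}
\newcommand{\step}[1]{\par\medskip\noindent{\em #1}\ }

\begin{document}
\title{Generic convergence and robust divergence\\ of alternating projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study alternating projections between two arbitrary compact sets, in any dimension. After almost every $C^1$-small deformation of one set, the method converges from every starting point and obeys an estimate of {\L}ojasiewicz type. No transversality, regularity or semi-algebraic structure is needed. For smoother deformations the conclusion is false: in high dimensions, we construct two sets for which the iterates circle forever under every sufficiently small smooth deformation.
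\end{abstract}

\section{General position}
A small deformation makes any two compact smooth submanifolds of an $n$-dimensional Euclidean space $\E$ transversal. For closed sets $X,Y\subset\E$, transversality at a common point $z$ is expressed through limiting normal cones \cite{RW}:
\[
N_X(z)\cap -N_Y(z)=\{0\}.
\]
Drusvyatskiy, Ioffe and Lewis \cite{DIL} proved two complementary facts about this condition. It forces local linear convergence of alternating projections, whatever the sets. And if the sets are semi-algebraic, it holds throughout the intersection after almost every translation. The first fact needs no structure, while the second needs a great deal. We ask whether general position can produce convergence with no structure at all.

Transversality itself cannot supply the answer. It is generic for certain other classes, such as the sets defined by differences of convex functions in \cite{FPR}, but not for all closed sets. Take a Cantor set $S$ of positive volume, and form $X=Y$ by adding isolated points that accumulate exactly on $S$. The normal cone at each point of $S$ is then $\E$. If a map $g$ is $C^1$-close to the identity, both $S$ and $g(S)$ fill most of a small neighborhood of $S$, so they meet. Hence $X$ and $g(Y)$ are never everywhere transversal.

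We use the following notion of general position. Fix a closed ball $B$ containing $Y$. A {\em deformation} is a map $g=I+v\colon B\to\E$ with $v$ of class $C^1$ and $\sup\|Dv\|<\frac12$. A Borel set in a Banach space is {\em shy} if some compactly supported probability measure vanishes on all its translates, and subsets of such sets are also called shy \cite{HSY}. Shy sets have empty interior and are stable under countable unions. In finite dimensions they are the Lebesgue null sets. A property holds for {\em almost every} deformation of class $C^{1,\gamma}$ when the exceptional maps $v$ form a shy subset of the H\"older space $C^{1,\gamma}(B,\E)$. The case $\gamma=0$ means $C^1$.

The answer to our question turns out to depend on the smoothness of the deformations.

\section{Alternating projections}
Write $P_X(y)$ for the set of points of $X$ nearest to $y$. Starting from $x_0\in X$, alternating projections selects
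\[
y_k\in P_Y(x_k),\qquad x_{k+1}\in P_X(y_k),
\]
with ties broken arbitrarily. The {\em gap} $r_k=|x_k-y_k|$ never increases. If both sequences converge, their limits form a {\em mutually nearest pair}: $y\in P_Y(x)$ and $x\in P_X(y)$. When the gap tends to zero, this pair is a point of $X\cap Y$.

For intersecting convex sets, convergence is classical \cite{Bregman}. The nonconvex theory is mostly local, and assumes some form of transversality \cite{LM,LLM,DIL}. Without transversality, \cite{DIL} proves subsequential convergence to the intersection for nearby starting points and compact semi-algebraic sets. Convergence of the whole sequence follows in that setting from an extra regularity condition \cite{NR}, or after adding proximal terms to the method \cite{ABRS}. For general sets, Combettes and Trussell \cite{CT} raised the possibility of a continuum of cluster points, and Bauschke and Noll \cite{BN} gave an example. Our first result shows that such behavior is exceptional.

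\begin{thm}\label{headline}
Let $X$ and $Y$ be any nonempty compact sets in a Euclidean space. For almost every $C^1$ deformation $g$, every sequence of alternating projections between $X$ and $g(Y)$ converges to a mutually nearest pair.
\end{thm}

Theorem \ref{main} extends this to $C^{1,\gamma}$ for $\gamma<1/(12n)$. It also bounds the displacement of the iterates by a power of the decrease in the gap, uniformly over all sequences. Estimates of that kind are normally drawn from the Kurdyka-{\L}ojasiewicz inequality, which arbitrary sets need not satisfy.

Experience with manifolds suggests that smoother deformations should work equally well. They do not.

\begin{thm}\label{robust}
In every dimension $n\ge 10^8$ there exist a compact set $X$, a flat $(n-1)$-dimensional disk $Y$ and a point $x_0\in X$ with the following property. For every deformation $g$ sufficiently $C^{1002}$-close to the identity, and every sequence of alternating projections between $X$ and $g(Y)$ starting at $x_0$, the gap tends to zero and the cluster points form a simple closed curve.
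\end{thm}

In particular, no sufficiently small translation, rotation or $C^\infty$ change of coordinates applied to $Y$ restores convergence. We have not tried to optimize the two large numbers.

The contrast between these theorems has a precedent in dynamics. Regular Cantor sets on the line can intersect stably under $C^2$ perturbations \cite{Newhouse}, but not under $C^1$ perturbations \cite{Moreira}. The idea of a fractal set containing approximations to all jets of a function also appears in Berger's parablenders \cite{Berger}. Our proofs use none of these results.

Sections \ref{sec:cover} to \ref{sec:main} prove convergence. At each scale, the iterates can cross a given small ball without reducing the gap appreciably only with small probability, and such balls are too rare to form long chains. Sections \ref{sec:steer} and \ref{sec:smooth} construct the counterexample.

\section{Normals, tilts and ties}\label{sec:cover}
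When a step barely reduces the gap, the two points involved are almost mutually nearest. Three elementary lemmas let us count such configurations. The first is a tube argument in the manner of Federer \cite{Federer}. The second is an approximate form of Minty's parametrization \cite{Minty}, and is related to the study of generic tilts in \cite{DL}. Throughout this section $L\ge1$ is fixed, $\sigma>0$ is small, and constants depend only on $n$ and $L$.

\begin{lem}[Normals]\label{normals}
Let $X$ be closed. The pairs $(x,u)$ with $|u|=1$, $|x|\le L$ and $x\in P_X(x+u)$ can be covered by $O(\sigma^{1-n})$ sets of diameter $O(\sigma)$.
\end{lem}

\pf
Two such pairs satisfy $\ip{u}{x'-x}\le\frac12|x-x'|^2$, and symmetrically. Consider points $q=x+tu$ and $q'=x'+t'u'$ with $t,t'\in[\frac14,\frac12]$. Then $\ip{q-q'}{x-x'}\ge\frac12|x-x'|^2$, so $|x-x'|\le2|q-q'|$. Also $|t-t'|\le|q-q'|$, because $t=\dist(q,X)$. Hence $|u-u'|=O(|q-q'|)$.

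Now take any $\sigma$-separated family of pairs. The segments $x+[\frac14,\frac12]u$ have disjoint neighborhoods of radius proportional to $\sigma$, all inside a fixed ball. Comparing volumes, the family has $O(\sigma^{1-n})$ members. A maximal family gives the cover.
\finpf

\begin{lem}[Tilts]\label{tilts}
Let $\varphi$ be any real function on a set $Z\subset\{|z|\le L\}$. The pairs $(z,\xi)$ with $z\in Z$, $|\xi|\le1$ and
\begin{equation}\label{tilt}
\varphi(z')-\varphi(z)+\ip{\xi}{z'-z}~\ge~-L\big(\sigma^2+|z'-z|^2\big)\quad\mbox{for all }z'\in Z
\end{equation}
can be covered by $O(\sigma^{-n})$ sets of diameter $O(\sigma)$.
\end{lem}

\pf
Put $m=3Lz-\xi$. Adding the inequalities for two pairs gives
\[
\ip{m-m'}{z-z'}~\ge~L|z-z'|^2-2L\sigma^2 .
\]
Thus $|m-m'|\le\sigma$ implies $|z-z'|=O(\sigma)$, and then $|\xi-\xi'|=O(\sigma)$. The vectors $m$ lie in a fixed ball, which we cover by $O(\sigma^{-n})$ sets of diameter $\sigma$.
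\finpf

Projections onto nonconvex sets can jump, and the last lemma controls this. Put $s=\sigma^{1/3}$. A triple $(p,u,r)$ with $p\in\E$, $|u|=1$ and $1\le r\le4$ is {\em tied} for a set $S$ if
\[
\dist(p+ru,S)\ge r-\sigma^2
\]
and some point $q\in S$ satisfies $|q-p|\ge s$ and $|q-p-ru|\le r+\sigma^2$.

\begin{lem}[Ties]\label{ties}
If $(p,u,r)$ and $(p',u',r')$ are tied for the same set, and $|p-p'|+|u-u'|\le L\sigma$, then $|r-r'|=O(s)$.
\end{lem}

\pf
Let $q$ be the point associated with the first triple. Then
\[
|q-p|^2-2r\ip{u}{q-p}\le9\sigma^2,
\]
so $2\ip{u}{q-p}\ge s^2/8$. The second triple gives $|q-p-r'u|\ge r'-O(\sigma)$, and hence
\[
|q-p|^2-2r'\ip{u}{q-p}\ge-O(\sigma).
\]
Subtraction yields $r'-r\le O(\sigma/s^2)=O(s)$. Now exchange the two triples.
\finpf

\section{Random affine perturbations}
A {\em run} is a finite sequence $x_0,y_0,\ldots,x_l,y_l$ of alternating projections. Its {\em drop} is $r_0-r_l$, and its {\em width} is the larger of the diameters of $\{x_k\}$ and $\{y_k\}$. A random affine perturbation makes wide runs with small drop unlikely, uniformly over all pairs of sets.

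\begin{thm}[Local estimate]\label{local}
Consider a closed set $X\subset\E$, a nonempty compact set $Z\subset\{|z|\le R\}$, a $2$-Lipschitz map $\Phi\colon Z\to\E$, and numbers $\eta,h,W\in(0,1]$. Choose a matrix $A$ and a vector $b$ independently and uniformly from the Euclidean unit balls, and put
\[
Y_{A,b}=\{\Phi(z)+\eta(Az+b):z\in Z\}.
\]
The probability that some run for $X$ and $Y_{A,b}$ has all its gaps in $[1,4]$, drop at most $h$ and width at least $W$ is
\[
O\big(\eta^{-2n}h^{1/6}/W\big),
\]
with a constant depending only on $n$ and $R$.
\end{thm}

\pf
Put $\sigma=\sqrt h$ and $s=h^{1/6}$. We may assume $\sigma$ is small. After a translation, all the runs in question lie in a ball of radius $O(1)$ about the origin.

A {\em link} is a quadruple $(x,u,r,z)$, with $|u|=1$, $r\in[1,4]$ and $z\in Z$, such that the point $y=x+ru$ satisfies
\[
y=\Phi(z)+\eta(Az+b),\qquad x\in P_X(y),\qquad \dist(x,Y_{A,b})\ge r-\sigma^2 .
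\]
Call the link tied if $(x,u,r)$ is tied for $X$ or $(y,-u,r)$ is tied for $Y_{A,b}$. Each step of a run as in the statement gives a link with $x=x_{k+1}$ and $y=y_k$. That link is tied whenever $|x_{k+1}-x_k|\ge s$ or $|y_{k+1}-y_k|\ge s$.

We sort links into types that do not depend on $(A,b)$. First, $(x,u)$ belongs to one of the covering sets from Lemma \ref{normals}, in which we fix a member $(\bar x,\bar u)$. Expanding $|y'-x|^2\ge(r-\sigma^2)^2$ shows
\[
\ip{u}{y'-y}~\ge~-\sigma^2-\tfrac12|y'-y|^2\quad\mbox{for all }y'\in Y_{A,b}.
\]
Replacing $u$ by $\bar u$ costs $O(\sigma|y'-y|)$. Hence (\ref{tilt}) holds with $\varphi=\ip{\bar u}{\Phi}$, $\xi=\eta A^T\bar u$ and a constant $L$. The pair $(z,\xi)$ therefore belongs to one of the covering sets from Lemma \ref{tilts} for this $\varphi$, in which we fix a member $(\bar z,\bar\xi)$. The two covering sets constitute the {\em type} of the link. There are $O(\sigma^{1-2n})$ types. We take the covering sets compact, so that the events below are closed.

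A link of the given type forces
\[
\eta A^T\bar u=\bar\xi+O(\sigma),\qquad
\eta b=\bar x+r\bar u-\Phi(\bar z)-\eta A\bar z+O(\sigma).
\]
Suppose $r$ is confined to an interval of length $t\ge\sigma$, which may depend on $A$. The vector $A^T\bar u$ has bounded density. Integrating first in $b$, we find that such a link exists with probability
\begin{equation}\label{typeprob}
O\big(\eta^{-2n}\sigma^{2n-1}t\big).
\end{equation}

We use this twice. Given the type and $A$, Lemma \ref{ties}, applied to $X$ and to $Y_{A,0}$, confines the values of $r$ for tied links to two intervals of length $O(s)$. Summing (\ref{typeprob}) over types, a tied link exists with probability $O(\eta^{-2n}s)$.

Next divide $[1,4]$ into $O(1/\sigma)$ intervals of length at most $\sigma$. Let $N$ count the combinations of a type and an interval that are realized by links. By (\ref{typeprob}), the mean of $N$ is $O(\eta^{-2n})$. Links realizing the same combination have their pairs $(x,y)$ within $O(\sigma)$ of each other. If no link is tied, consecutive pairs in the run are within $2s$ of each other, so the width is $O(Ns)$. Markov's inequality completes the proof.
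\finpf

\section{Main result}\label{sec:main}
We now prove a quantitative form of Theorem \ref{headline}.

\begin{thm}[Generic convergence]\label{main}
Let $X,Y\subset\E$ be nonempty and compact, and fix
\[
0\le\gamma<\frac1{12n},\qquad 0<\beta<1-12n\gamma,\qquad\theta=\frac{\beta}{12n+25}.
\]
For almost every deformation $g$ of class $C^{1,\gamma}$, there is a constant $C$ such that every sequence of alternating projections between $X$ and $g(Y)$ satisfies
\begin{equation}\label{loj}
|x_k-x_l|+|y_k-y_l|~\le~C\min\big\{r_k^\beta,\,(r_k-r_l)^\theta\big\}\qquad(k\le l).
\end{equation}
In particular, every such sequence converges to a mutually nearest pair.
\end{thm}

\pf
For a given $C$, the deformations admitting a run of a given length that violates (\ref{loj}) by at least a given amount form a relatively closed set. The exceptional set is therefore Borel.

\step{A random deformation.}
Put $\gamma'=(1-\beta)/(12n)>\gamma$ and $R=40+\sqrt n$. Fix a smooth function $\psi$ equal to one on $\{|z|\le R\}$ and zero outside $\{|z|\le2R\}$. Let $d$ range over all integer powers of two, put $\eta_d=c\min\{d^{\gamma'},d^{-2}\}$, and define
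\[
V(z)=\sum_d\sum_{\omega\in d\Z^n}\eta_d\,\psi\Big(\frac{z-\omega}d\Big)\big(A_{d,\omega}(z-\omega)+d\,b_{d,\omega}\big).
\]
The coefficients are independent and distributed as in Theorem \ref{local}. The inner sum and its first two derivatives are $O(\eta_dd)$, $O(\eta_d)$ and $O(\eta_d/d)$ respectively. Hence the series converges in $C^{1,\gamma}(B,\E)$, uniformly in the coefficients, and the law of $V$ has compact support. Choose $c\in(0,1]$ so that $\|DV\|\le\frac18$ always.

Fix any $v\in C^{1,\gamma}(B,\E)$ and put $g=I+v+V$. We must show that $g$ is an exceptional deformation with probability zero. We can assume $\|Dv\|\le\frac58$, since otherwise $g$ is never a deformation. Then, whatever the coefficients,
\[
\tfrac14|z-z'|\le|g(z)-g(z')|\le2|z-z'|\quad\mbox{on }B.
\]
All gaps have a deterministic upper bound, so we need only consider scales $d$ below that bound.

For a lattice point $\omega\in d\Z^n$, let $Z_\omega=\{z\in Y:|z-\omega|\le Rd\}$. Call $\omega$ {\em $(h,W)$-flat} if some run for $X$ and $g(Z_\omega)$ has gaps in $[d,4d]$, drop at most $hd$, and width at least $Wd$. On $Z_\omega$ the term of $V$ indexed by $(d,\omega)$ is affine. Rescaling Theorem \ref{local} gives
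\begin{equation}\label{flat}
{\rm Prob}\big(\omega\mbox{ is $(h,W)$-flat}\ \big|\ \mbox{all other coefficients}\big)=O\big(\eta_d^{-2n}h^{1/6}/W\big).
\end{equation}

Now consider a run for $X$ and $g(Y)$ with gaps in $[d,4d]$, and put $z_k=g^{-1}(y_k)$. Consecutive points $z_k$ are at most $32d$ apart. Suppose $|z_k-\omega|\le\sqrt n\,d$, and take the longest subrun containing index $k$ whose points $z_i$ all lie in $Z_\omega$. This {\em local subrun} is a run for $X$ and $g(Z_\omega)$. By the choice of $R$, either it is the whole run or its width is at least $d$.

\step{Flat points do not form long chains.}
This is the standard path-counting argument of percolation theory \cite{Grimmett}. Let $d\le1$, and put $h=c_1\eta_d^{12n}$ and $W=1$. The probability (\ref{flat}) is then at most a constant $p$, which we can make as small as we like by reducing $c_1$.

Suppose $m$ lattice points are pairwise more than $3Rd$ apart. The coefficients at any one of them do not affect $g$ on the sets $Z_\omega$ of the others. Conditionally on the remaining coefficients, their flatness events are therefore independent. All $m$ points are flat with probability at most $p^m$.

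Call lattice points adjacent if they are at most $(32+2\sqrt n)d$ apart. There are $O(d^{-n})e^{O(N)}$ ways to choose a path of $N$ distinct points starting near $Y$, together with a subset containing at least half of them. Each such subset includes $c_2N$ points pairwise more than $3Rd$ apart, where $c_2>0$ depends only on $n$. For $p$ small enough, the probability that some such path is at least half flat is therefore $O(d^{-n}e^{-N})$. Take $N=\lceil C_1/h\rceil$, with $C_1$ a large constant. These probabilities are summable over $d$. Almost surely, then, no such path exists once $d$ is small.

Suppose a run with gaps in $[d,4d]$ has width exceeding a large constant times $Nd$. The lattice points within $\sqrt n\,d$ of the points $z_k$ then contain a path of $N$ distinct points, each with a local subrun of width at least $d$. The total drop is at most $3d$, and each step lies in $O(1)$ of these subruns. Hence only $O(1/h)$ of them have drop exceeding $hd$. For $C_1$ large, the path is at least half flat. We conclude that, almost surely,
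\begin{equation}\label{scale}
\mbox{runs with gaps in $[d,4d]$ have width } O(d/h)=O(d^\beta).
\end{equation}
From here on, constants in bounds on widths may depend on $g$. Thus (\ref{scale}) also covers the finitely many remaining scales.

\step{Very small drops.}
Put $H=12(n+2)$. Apply (\ref{flat}) with $W=h^{1/12}$, for each power of two $h\le\min\{1,d^H\}$. For $d\le1$, the sum of the probabilities over these $h$, and over all $\omega$ with $Z_\omega\ne\emptyset$, is
\[
O\big(d^{-n}d^{-1}d^{H/12}\big)=O(d).
\]
For each of the finitely many larger scales the sum is finite. Almost surely, then, only finitely many pairs $(d,h)$ have an $(h,h^{1/12})$-flat point. For every other pair, passing to a local subrun shows that runs with gaps in $[d,4d]$ and drop at most $hd$ have width at most $h^{1/12}d$.

Consider a run with gaps in $[d,4d]$ and drop $\Delta$. If $2\Delta\le d\min\{1,d^H\}$, its width is $O(\Delta^{1/12})$, the exceptional pairs being absorbed into the constant. Otherwise $d=O(\Delta^{1/(H+1)})$, and we use (\ref{scale}). In both cases the width is $O(\Delta^\theta)$.

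\step{Conclusion.}
Split the run from $k$ to $l$ according to the interval $[d,2d)$ containing the gap. Each part has width $O(d^\beta)$, and the step leaving it has length $O(d)$. If the gap reaches zero, the sequence is constant thereafter. Summing a geometric series gives the first bound in (\ref{loj}). The second follows from it when $r_l\le r_k/2$. When $r_l>r_k/2$, all the gaps lie in one interval $[d,4d]$, and the previous paragraph applies.

Since $(r_k)$ converges, (\ref{loj}) shows that $(x_k)$ and $(y_k)$ are Cauchy. Their limits are mutually nearest because projections have closed graphs.
\finpf

Estimate (\ref{loj}) gives more than convergence. The current gap bounds the distance to the limit, and for $\gamma=0$ the exponent $\beta$ can be arbitrarily close to one. In particular, along any sequence whose gap tends to zero,
\[
\dist\big(x_k,X\cap g(Y)\big)\le C\,\dist\big(x_k,g(Y)\big)^\beta .
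\]
This is a counterpart, for arbitrary sets, of the subtransversality inequality that \cite{DIL} derives from intrinsic transversality. Moreover, any sequence makes only $O(\delta^{-1/\theta})$ successive displacements of size $\delta$, uniformly in the starting point.

\section{Steering the iterates}\label{sec:steer}
We turn to Theorem \ref{robust}. The deformed disk is the graph of an unknown function $f$. The set $X$ will be a network of arcs along which the iterates slide, just above that graph. As in \cite{BN}, their route spirals toward a circle. Here, however, one network must serve every $f$.

Forks in the network will measure slopes of $f$. The results are stored in the horizontal position of the iterates, and are used to predict the next stretch of the graph. The obstacle is that changing the stored data means moving in a direction of unknown slope, and there is no room to store the slopes of all the storage directions. We therefore measure the single slope needed just before each such move, and discard it afterwards.

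\step{Conventions.}
Put $J=1000$, $K=10^4$ and $M=40J^2$. Write $\E=\R^{n-1}\times\R$, with the last coordinate vertical. The horizontal space contains $\R^3\times\R^5\times\R^{2M}$, and we suppress its other coordinates.

We choose three small numbers $\mu$, $d_0$, $\e$, in that order. Constants in $O(\cdot)$ depend on none of them. The notation $o(\cdot)$ refers to $d_0\to0$ with $\mu$ fixed, uniformly throughout the construction. A function $f$ on the horizontal ball of radius $5$ is {\em admissible} if its derivatives of orders $0$ to $J+2$ have norm at most $\e$. Define
\[
\Psi(t,w,p)=(\cos t,\ \sin t,\ 100d_0e^{-t},\ w,\ p),\qquad F=f\circ\Psi,
\]
where $w\in\R^5$ and $p\in\R^{2M}$. We call $t$ {\em time}, although it is a spatial coordinate.

Set $t_0=0$, $d_i=d_0e^{-t_i}$ and $t_{i+1}=t_i+d_i^{1/J}$, so that $t_i\to\infty$. For $i<0$, set $t_i=i\,d_0^{1/J}$ and $d_i=d_0$. During {\em cycle} $i$, which lasts from $t_i$ to $t_{i+1}$, we abbreviate
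\[
d=d_i,\quad \ell=d^{1/J},\quad \rho=d\ell^{-3/4},\quad \zeta=\mu d\ell,\quad \kappa=d^{1/4},\quad T=d^{3/5}.
\]

\step{Descending arcs.}
Let $\phi$ denote distance to the graph of $f$. At a point $x$ slightly above the graph, $\nabla\phi(x)$ is the upward unit normal $\nu$ at the unique projection $y=x-\phi(x)\nu$. Consider an arc $(\xi,\hat f(\xi)+z)$ above the graph, where $\hat f$ is admissible, $|\xi'|=O(1)$ and $\phi\le d$. Along it,
\begin{equation}\label{rate}
\phi'=\big(1+O(\e)\big)\Big(z'-\big((f-\hat f)\circ\xi\big)'+O(\e d)\Big).
\end{equation}
Call an oriented arc {\em descending} if $\phi$ is positive on it and has negative forward derivative everywhere.

\begin{lem}[Progress]\label{progress}
Alternating projections between a compact set $X$ and the graph of $f$ cannot remain forever in a compact subset of $X$ each of whose points begins a descending arc in $X$.
\end{lem}

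\pf
Otherwise, since the gaps converge, a cluster point $x$ would be a nearest point of $X$ to its own projection $y$. But $|\cdot-y|$ and $\phi$ have the same gradient at $x$, so the arc starting at $x$ contains points nearer to $y$.
\finpf

We always have $|x_{k+1}-x_k|\le2\phi(x_k)$ and $\phi(x_{k+1})\le\phi(x_k)$. Hence iterates with gap at most $d$ move forward along a descending arc, and eventually traverse it, as long as the rest of $X$ is more than $2d$ away.

\step{Records.}
A {\em record} at time $t_i$ lists an estimate for each of the following quantities, as an integer multiple of the stated unit. Here $0$ stands for $(w,p)=(0,0)$, and $i-2J<k\le i$.
\begin{center}
\begin{tabular}{ll}
$F(t_i,0)$ and $\partial_tF(t_i,0)$, & with unit $\rho$;\\[2pt]
$\partial_tF(t_k,0)-\partial_tF(t_{k-1},0)$, & with unit $\mu d_k$;\\[2pt]
the five components of $\partial_wF(t_k,0)$, & with unit $d_k^{1/2}$.
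\end{tabular}
\end{center}
The record {\em fits} $f$ if each error is at most ten units. We consider only records $D$ that fit some admissible function. We fix one such function $f_D$, the {\em model} of $D$, and put $F_D=f_D\circ\Psi$. Records at consecutive times are {\em compatible} if they fit a common admissible function.

\begin{lem}[Prediction]\label{predict}
Suppose a record $D$ at time $t_i$ fits $f$, and put $G=F-F_D$. For $t_{i-2J-1}\le t\le t_{i+1}$ and $|(w,p)|\le\rho/\mu^2$, we have
\[
G=O(\rho),\quad \partial_tG=O(\rho),\quad \partial_t^2G=O(\mu d/\ell),\quad \partial_wG=O(d^{1/2}).
\]
Each record is compatible with $O(1)$ records at the next time and $O(1)$ at the previous time.
\end{lem}

\pf
First take $(w,p)=0$. By the mean value theorem, each of the $2J$ recorded intervals contains a point where $\partial_t^2G=O(\mu d/\ell)$. Alternate intervals give $J$ such points, at least $\ell/2$ apart. Lagrange interpolation at those points has remainder $O(\e\ell^J)=O(\e d)$, which gives the third bound. The fourth follows in the same way, and the first two follow by integrating from $t_i$. Moving away from $(w,p)=0$ changes each quantity by $O(\e\rho/\mu^2)$, which is harmless.

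These bounds place every entry of a compatible record within $O(1)$ units of the corresponding quantity for $f_D$, proving the last claim.
\finpf

There are at most $d^{-26J}$ records at time $t_i$. The lattice $Kd\Z^M$ has at least a constant times $d^{-30J}$ points of norm at most $\rho$. We can therefore give the records distinct {\em addresses} $p_i(D)$ among those points. We use the first factor of $\R^M\times\R^M$ for even $i$, and the second for odd $i$.

\step{Tokens.}
A {\em token} with record $D$ and {\em level} $z$ is a point
\[
\big(\Psi(t,w,p),\ F_D(t,w,p)+z\big).
\]
As time increases it traces an arc, its {\em track}, which we include in $X$. In {\em standard motion}, $p=p_i(D)$, $|w'|\le1$ and $z'=-\kappa$. We will always have $|w|\le d^{0.9}$. If $D$ fits $f$, then $\partial_tG$ and $\partial_wG$ are $O(d^{1/2})$ in that region. By (\ref{rate}), standard motion then decreases $\phi$ at a rate comparable to $\kappa$.

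Tokens normally rest at {\em sites}, meaning points $w\in Kd\Z^5$. Suppose two tokens move with speed at most one in the coordinates $(w,p)$, and stay $Kd/3$ apart at equal times. Their tracks are then more than $10d$ apart. The third coordinate of $\Psi$ gives the same separation from other turns of the spiral, and from its limit points.

Tokens at one address can be rearranged at will, one at a time. A token goes diagonally to the center of an adjoining lattice cube, travels through cube centers in coordinate directions, and goes diagonally to its destination. It thereby stays $Kd/2$ from all other sites. Vacant sites serve as temporary parking. For at most $\ell^{-5}$ tokens and sites within distance $O(\ell^{-5}d)$ of the origin, this takes time $O(\ell^{-10}d)=o(d^{0.9})$. Tokens with equal levels can also be {\em merged}, by sending them to the same site.

The next two devices split a token into two, one at the original site and one at a vacant neighboring site. Neither construction depends on $f$. In describing their effect, we assume that $D$ fits $f$ and that the iterates arrive with gap in $[d/5,d]$.

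\begin{lem}[Fork]\label{fork}
Let $e$ be a coordinate direction of $(t,w)$, or a direction $(1,0,v)$ with $|v|=o(\kappa)$, and let $a=o(\kappa)$ be a number. A token can be split in time $Kd$, with the standard change of level, so that the iterates continue
\begin{itemize}
\item at the original site only if $\partial_eG\le a+O(\e d)$,
\item at the neighboring site only if $\partial_eG\ge a-O(\e d)$.
\end{itemize}
The derivative is evaluated at the initial position of the token.
\end{lem}

\pf
Let $x^*$ be the point the resting token would reach after time $Kd/2$. Let $S$ be the tangent space at $x^*$ to the six-dimensional surface obtained by varying $(t,w)$ with $p$ and $z$ fixed. Let $\nu_0$ be the upward unit vector orthogonal to $S$ in the span of $S$ and the vertical.

The unit vector $q$ along $(D\Psi\,e,\ \partial_eF_D+a)$, evaluated at $x^*$, is within $o(\kappa)$ of $S$. Hence there is a unit vector $\tau\perp q$ lying in $S-\kappa\nu_0+o(\kappa)$. Put $\tau_\pm=(\tau\pm q)/\sqrt2$. The fork consists of the stem $x^*-[0,100d]\tau$, oriented toward $x^*$, and the branches $x^*+[0,100d]\tau_\pm$.

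Join the incoming track to the stem, the minus branch to the original site, and the plus branch to the neighboring site. There is room to do so in the six coordinates $(t,w)$, using arcs of length $O(d)$ that stay within $Kd/4$ of the lattice edge. Each can be kept $10d$ from the other two, and from the segments it does not continue.

Along each segment of the fork the level changes by at most $200\kappa d$. Each joining arc must therefore lose at least $\kappa Kd/4$ in level, and we spread that loss uniformly. We likewise spread the horizontal correction of size $o(\kappa d)$ needed to reach the ends of the segments. Every piece now has horizontal direction within $o(\kappa)$ of the $(t,w)$ directions, and loses level at a rate comparable to $\kappa$. By (\ref{rate}) every piece is descending, so the iterates pass through.

Suppose an iterate $x$ lies on the stem or the minus branch, and the next iterate lies on the plus branch, away from $x^*$. The squared distance from $y=x-\phi(x)\nu$ to the branch in direction $\tau_\pm$ is
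\[
|y-x^*|^2-\max\{\ip{y-x^*}{\tau_\pm},0\}^2 .
\]
It follows that $\ip{y-x^*}{q}\ge0$. Since $\ip{x-x^*}{q}\le0$, we get $\ip{\nu}{q}\le0$. But $\ip{\nu}{q}$ is a positive multiple of $a-\partial_eG+O(\e d)$. This proves the second claim, and the first is symmetric.
\finpf

A {\em ladder} is a succession of forks along a line of vacant sites, each applied to the token that moved on from the previous fork. The thresholds $a$ increase in steps of a unit $\delta\ge\mu d$, from below the possible range of $\partial_eG$ to above it. Consecutive forks are $O(d)$ apart. Hence the threshold at the site where the iterates stop satisfies
\begin{equation}\label{ladder}
|\partial_eG-a|\le\delta+O(\e d)\le2\delta .
\end{equation}
We label each outgoing token with its threshold, and say that the ladder {\em measures} $\partial_eG$.

\begin{lem}[Regulator]\label{regulator}
A token can be split so that the new token has level lower by $d/4$. The iterates pass to the new token if the gap exceeds $0.51d$, and do not if it is below $0.49d$.
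\end{lem}

\pf
Leave the original track unchanged. Start a second, disconnected track at distance $\sqrt3\,d/4$ toward the neighboring site, with level lower by $d/4$, and let it move directly to that site. Let $x$ be a nearby iterate on the original track, with gap $\phi$ and projection $y$. The distance from $y$ to the original track is $\phi-o(d)$. Its distance to the second track is at least
\[
\sqrt{\tfrac3{16}d^2+(\phi-\tfrac14d)^2}~=~\sqrt{\phi^2+\tfrac12d(\tfrac12d-\phi)},
\]
up to an error $O(\e d)+o(d)$. Equality holds, up to that error, when $x$ is opposite the start of the second track.

A step from $x$ to $x'$ along the original track has length $O(\kappa d)$, because
\[
|x'-x|^2\le2\phi\ip{\nu}{x-x'}=O(\kappa d)|x'-x|.
\]
So the iterates cannot skip the opposite position, and both claims follow.
\finpf

\section{Smooth deformations}\label{sec:smooth}
\noindent{\bf Proof of Theorem \ref{robust}\ \ }
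Let $Y$ be the horizontal disk of radius $10$. For $g$ sufficiently $C^{J+2}$-close to the identity, the part of $g(Y)$ over the ball of radius $5$ is the graph of an admissible function $f$. We build $X$ one cycle at a time, independently of $f$.

At time $t_i$, each record $D$ has one token for each level $z$ with $|z|\le C_0\rho$ in a certain arithmetic progression. The spacing of the progression is $(1+o(1))\zeta$, and $C_0$ is a constant fixed below. This makes $O(\ell^{-7/4}/\mu)$ tokens per record. Using three coordinates, we place them at distinct sites with $w_1=w_2=0$ and $|w|\le\rho$. We prove the following by induction.
\begin{quote}
$(*)$\quad The iterates reach the track of a token at time $t_i$ whose record fits $f$, and whose distance above the graph lies in $[0.23d_i,0.55d_i]$.
\end{quote}
For $i=0$, the zero record fits every admissible function, since $\e$ is chosen last. Give it the model $0$, include the level $0.4d_0$, and let $x_0$ be the corresponding token.

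A cycle has six steps. Steps 1, 3, 4 and 6 each last time $d^{0.9}$, and use standard motion and the devices above. Step 5 lasts time $T$, and Step 2 fills the rest of the cycle. The instructions apply to all tokens. The estimates concern the token that the iterates follow.

\step{Step 1: measure the slope.}
A ladder in the direction $w_1$ measures $\partial_tG$ with unit $\mu d$. By Lemma \ref{predict} it needs $O(\rho/(\mu d))$ forks. Its length is $O(\rho/\mu)$, so it stays in the region where that lemma applies. Call the result $a$.

\step{Step 2: advance.}
Each token stays at its site. By (\ref{ladder}) and the bound on $\partial_t^2G$, there is a constant $C_1$ such that $|\partial_tG-a|\le C_1\mu d$ at that site throughout the cycle. Let the level change at the rate $a-(C_1+1)\mu d$. By (\ref{rate}) the track is descending, and the gap falls by $O(\mu d\ell)$.

\step{Step 3: measure the slope again.}
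A ladder in the direction $w_2$ measures $\partial_tG$ with unit $\mu d$. This time $O(1)$ forks suffice. Call the result $a^*$, and let $z$ be the current level. We claim
\begin{equation}\label{update}
\begin{gathered}
|z-G(t_{i+1},0)|\le\rho,\qquad |a^*-\partial_tG(t_{i+1},0)|\le\rho,\\
\big|a^*-a-\big(\partial_tG(t_{i+1},0)-\partial_tG(t_i,0)\big)\big|\le5\mu d .
\end{gathered}
\end{equation}
The two measurements take place within time $2T$ of $t_i$ and $t_{i+1}$ respectively. By Lemma \ref{predict}, these time differences affect $G$ and $\partial_tG$ by $o(\mu d)$. At the token, $z-G$ is the height above the graph, which is at most $d$. Moving to $(w,p)=0$ changes $G$ and $\partial_tG$ by $O(\e\rho/\mu^2)$. This proves the first line.

For the second line, each measurement has error at most $2\mu d$, and the two sites are $O(d)$ apart. Moving to $(w,p)=0$ changes the {\em increment} of $\partial_tG$ over the cycle by only $O(\e\ell\rho/\mu^2)=o(\mu d)$. The claim follows.

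\step{Step 4: prepare the next record.}
Before each device in this step, rearrange the tokens into the hyperplane $w_2=0$, so that the device has room in the direction $w_2$. First apply the regulator. Then measure the five components of $\partial_wG$ with unit $d^{1/2}$, using $O(1)$ forks each. The results are within three units of $\partial_wG(t_{i+1},0)$.

Each token now determines a new list $D'$. For its new entries, add these results and the estimates (\ref{update}) to the corresponding quantities for $F_D$, and round. Copy the other entries from $D$. For the token that the iterates follow, $D'$ is a record that fits $f$. End every track for which $D'$ is not a record compatible with $D$.

For each remaining token, put
\[
v=\big(p_{i+1}(D')-p_i(D)\big)/T,\qquad\mbox{so that}\quad |v|=O(\rho/T)=o(\kappa).
\]
The derivative of $G$ in the direction $(1,0,v)$ is $O(\rho/T)$. Measure it with unit $\zeta/T$, using $O(\ell^{-7/4}/\mu)$ forks.

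Each record $D$ has now produced $O(\ell^{-17/4}/\mu^3)$ tokens. By Lemma \ref{predict}, the same bound holds for the number of tokens with a given new record $D'$. Both numbers are below $\ell^{-5}$. A greedy assignment, using $2\ell^{-5}$ sites, therefore gives different sites to any two tokens that share $D$ or share $D'$. Move the tokens to those sites.

\step{Step 5: change address.}
Each token keeps its site and moves with velocity $v$ from $p_i(D)$ to $p_{i+1}(D')$. Two tokens at the same site differ in both addresses. Since old and new addresses lie in orthogonal factors, such tokens remain at least $Kd/3$ apart.

During the move, the derivative just measured varies by $O(\e T)=o(\zeta/T)$. Let the level change at a constant rate, between three and four units $\zeta/T$ below the measured value. By (\ref{rate}) and (\ref{ladder}) the track is descending, and the gap falls by $O(\zeta)$. The permitted rates give an interval of final heights of length $\zeta$. We choose the rate so that the final level, {\em measured from the new model} $f_{D'}$, is a multiple of $\zeta$.

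\step{Step 6: merge.}
Tokens now use standard motion relative to $f_{D'}$. They first rest for time $Kd$. End the tracks whose levels at time $t_{i+1}$ would fall outside the range allowed at the start of the next cycle. By Lemma \ref{predict} for $D'$, the token that the iterates follow has level $O(\rho)+O(d^{1/2}d^{0.9})$. A large constant $C_0$ therefore ensures that it survives. Move the remaining tokens to the sites assigned to their levels, merging those with equal levels, and contract the lattice of sites by the factor $d_{i+1}/d_i$. This gives the required configuration at time $t_{i+1}$.

Near a merge, the iterates may jump between tracks. Those tracks have the same record and level, so they are all descending and all lead to the same token. The iterates cannot return to Step 5, since they move only forward along the isolated resting stretches.

\step{The induction.}
Distinct tracks come within $10d$ of each other only at forks, regulators and merges. Lemmas \ref{progress}, \ref{fork} and \ref{regulator} therefore show that the iterates pass through all six steps, reaching a token whose record fits $f$.

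It remains to check the gap. Steps 2 and 5 reduce it by $O(\mu d\ell)$. Apart from the jump at the regulator, the other steps reduce it by $O(\kappa d^{0.9})=o(d\ell)$. For small $\mu$, these losses total at most $0.1d\ell$. Recall that $d_{i+1}=e^{-\ell}d$. If the iterates do not jump at the regulator, the final gap divided by $d_{i+1}$ lies between
\[
(0.23-0.1\ell)e^\ell\ge0.23\quad\mbox{and}\quad0.51e^\ell\le0.55 .
\]
If they do jump, the gap passes from $[0.49d,0.55d]$ into $[0.239d,0.301d]$, and the same conclusion holds. This proves $(*)$ for $i+1$.

Let $X$ be the closure of the union of all the arcs. Each cycle contributes finitely many, and the union is bounded, so $X$ is compact. Points added by the closure have third coordinate zero, and are too far from the iterates to affect any projection. The iterates pass through every cycle, with gaps and steps tending to zero, while $t\to\infty$ and $(w,p)\to0$. Their cluster points therefore form the graph of $f$ over the unit circle in the first two coordinates.
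\finpf

Nonempty open sets are never shy. In high dimensions, therefore, convergence for arbitrary compact sets is generic in $C^{1,\gamma}$ for $\gamma<1/(12n)$, and is not generic in $C^r$ for any $r\ge1002$. We have not located the critical smoothness between these ranges, nor the least dimension in which divergence can survive all small smooth deformations.

\end{document}
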